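# The Sharp Contraction Threshold for Embedding Dynamical Systems in Echo State Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a random recurrent network, driven by scalar observations of a dynamical system, builds a faithful copy of the hidden state. Hart, Hook and Dawes (2020) conjectured that an echo state network with $n\ge 2m+1$ neurons generically embeds an $m$-dimensional system $\phi$ whenever its recurrent matrix satisfies $\|A\|<\|d\phi^{-1}\|_\infty^{-1}$. We disprove this conjecture for every $m\ge2$ and every $n\ge 2m+1$. It fails on a $C^2$-open set of systems, observation functions and weights. We then find the correct statement for tanh and logistic networks. For generic systems and observations, the conjectured bound almost surely gives an injective state map. The map is almost surely an embedding under the stronger bound $\|A\|<\|d\phi^{-1}\|_\infty^{-(n-1)/(n-m)}$, and the exponent $(n-1)/(n-m)$ cannot be lowered.

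## 1 Introduction

Let $\phi$ be a $C^2$ diffeomorphism of a compact $m$-dimensional Riemannian manifold $M$ without boundary, observed through a function $\omega\in C^2(M)$. An *echo state network* (ESN; Jaeger, 2001) processes the observations by the recursion

$$r_t=\sigma\big(Ar_{t-1}+W\omega(\phi^tx)+b\big),\qquad t\in\mathbb Z.$$

The weights $A\in\mathbb R^{n\times n}$ and $W\in\mathbb R^n$ are drawn at random and never trained. The bias $b\in\mathbb R^n$ is fixed, and $\sigma$ acts coordinatewise. Write

$$\psi=\phi^{-1},\qquad \Lambda=\max_{x\in M}\|d\psi(x)\|\ge1,$$

where $\|\cdot\|$ is the operator norm. When $\|A\|<\Lambda^{-1}$, the network state is $r_t=f(\phi^tx)$ for a $C^1$ map $f:M\to\mathbb R^n$. This *echo state map* is the solution of

$$f(x)=\sigma\big(Af(\psi x)+W\omega(x)+b\big).\tag{1}$$

Only a readout of $r_t$ is trained, so what the network can learn depends on what $f$ retains about $x$. Hart, Hook and Dawes (2020, Conjecture 2.3.4) proposed the following analogue of Takens' theorem.

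**ESN embedding conjecture.** *Let $n\ge 2m+1$ and $\phi\in\mathrm{Diff}^2(M)$. For generic $\omega\in C^2(M)$ and generic weights with $\|A\|<\Lambda^{-1}$, the echo state map is a $C^1$ embedding.*

Their statement allows unspecified additional hypotheses on $\phi$. In Takens' theorem, such hypotheses are generic conditions on periodic points. Our goal is to decide the conjecture and to find exactly how much contraction an embedding requires.

### 1.1 Related Work

#### 1.1.1 Embeddings of Observed Dynamics

**Delay Coordinates.** Takens (1981) proved that $2m+1$ consecutive observations generically embed $M$. Sauer, Yorke and Casdagli (1991) gave an almost-sure version by perturbing the observation function and counting dimensions. Our Lemma 2 is a nonlinear form of their argument.

**Generic Analytic Tests.** Sontag (2002) and Amir et al. (2023) showed that $2p+1$ generic analytic tests identify a $p$-dimensional parameter, because each nontrivial analytic equation removes one dimension. In Lemma 3 we apply this principle to the input sequences along which a network loses controllability.

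**Recursive Filters.** Filtering a chaotic signal can increase its dimension (Badii et al., 1988). Hunt, Ott and Yorke (1997) and Grigoryeva, Hart and Ortega (2021) give conditions under which the filter state is a differentiable function of the hidden state. The obstruction we find is a dimension increase in the *derivative* of that function.

**Blenders.** Bonatti and Díaz (1996) used overlapping contractions to create intersections that survive perturbation although transversality would not predict them. Berger (2016) and Barrientos and Raibekas (2017) applied this mechanism to jets and tangent directions. Our counterexample realizes it inside an ESN.

#### 1.1.2 Comparisons

**Nonlinear Networks.** Hart, Hook and Dawes (2020, Theorem 2.3.7) proved that $f$ is an embedding with positive probability, by perturbing a delay line. This is the guarantee for ESNs reported in the surveys of Tan et al. (2026) and Jalan et al. (2026). Hart (2025) obtains generic embeddings when the reservoir map ranges over a function space, rather than over the weights of an ESN.

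**Linear Reservoirs.** Grigoryeva, Hart and Ortega (2023) proved an almost-sure embedding theorem for linear reservoirs, under hypotheses that make $f$ twice differentiable. Hart (2024) treats linear reservoirs in continuous time. Our positive result covers nonlinear networks. It also reaches beyond the range $\|A\|<\Lambda^{-2}$ in which second derivatives are guaranteed.

#### 1.1.3 Purpose of Our Work

Embedding theorems are a standard justification for leaving recurrent weights untrained. We determine the range of weights in which that justification is valid.

### 1.2 Our Contributions

1. In Theorem 1, we show that the ESN embedding conjecture fails on an open set of quadruples $(\phi,\omega,A,W)$. No $C^2$-generic hypothesis on $\phi$ or $\omega$ can repair it. The failure persists under $\|A\|<\Lambda^{-\gamma}$ for every $1\le\gamma<(n-1)/(n-m)$.
2. In Theorem 2, we show that $2m+1$ random tanh or logistic neurons give an injective echo state map under the conjectured bound. They give an embedding when $\gamma=(n-1)/(n-m)$.
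3. In Theorem 3, we show that the distinction matters for learning. Loss of the embedding rules out exact prediction by any Lipschitz readout.

**Paper Outline.** Section 2 states the results and explains the threshold. Section 3 lists remaining questions. Appendix A states four lemmas, and Appendix B collects facts from the literature. Appendices C and D contain the proofs.

## 2 Methods and Main Ideas

### 2.1 Reservoir Model

Throughout, $n\ge2m+1$ and

$$\gamma^*=\frac{n-1}{n-m}.$$

**Assumption 1.** The activation $\sigma:\mathbb R\to(-1,1)$ is $C^2$ and satisfies $0<\sigma'\le1$.

For $x\in M$, put $x_j=\psi^jx$ and define

$$D(x)=\operatorname{diag}\sigma'\big(Af(\psi x)+W\omega(x)+b\big),$$

$$Q_j(x)=D(x_0)A\cdots D(x_{j-1})A,\qquad v_j(x)=Q_j(x)D(x_j)W,$$

with $Q_0=I$. The vector $v_j$ is the sensitivity of the present state to the observation made $j$ steps earlier. Differentiating (1) gives

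$$df(x)=\sum_{j\ge0}v_j(x)\,d\omega(x_j)\,d\psi^j(x).\tag{2}$$

When $\omega=0$, both $f$ and $D$ are constant. We denote this constant value of $D$ by $D_*$.

The following heuristic count explains the threshold. Suppose $\|A\|=\Lambda^{-1-\alpha}$ with $0<\alpha<1$. The series (2) may be only $\alpha$-Hölder along directions that $\psi$ expands. Away from periodic orbits, at most $m-1$ directions can expand persistently. The vectors $df(x)\xi$ with $|\xi|=1$ can therefore fill a set of dimension

$$\frac{m-1}{\alpha}+1+(m-1).$$

The three terms come from the expanding directions, the remaining direction in $M$, and the choice of $\xi$. Such a set should generically miss the origin when its dimension is below $n$, that is, when $1+\alpha>\gamma^*$.

### 2.2 Failure of the Conjecture

**Theorem 1.** *Suppose Assumption 1 holds. Let $m\ge2$, $b\in\mathbb R^n$ and $1\le\gamma<\gamma^*$, and let $M=\mathbb R^m/\mathbb Z^m$ be the flat torus. There are nonempty open sets*

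$$\mathcal U\subset\mathrm{Diff}^2(M),\qquad\mathcal V\subset C^2(M),\qquad\mathcal W\subset\mathbb R^{n\times n}\times\mathbb R^n$$

*such that, for all $(\phi,\omega,(A,W))\in\mathcal U\times\mathcal V\times\mathcal W$, we have $\|A\|<\Lambda^{-\gamma}$ and $f$ is not an immersion.*

*If $\sigma=\tanh$, $b=0$ and $\gamma=1$, then one linear automorphism of $M$ belongs to $\mathcal U$ for every $n$.*

The case $\gamma=1$ disproves the conjecture. It also disproves the almost-sure version, since every weight distribution with full support on $\{\|A\|<\Lambda^{-1}\}$ gives $\mathcal W$ positive probability.

**Remark 1.** The sets $\mathcal U$ and $\mathcal V$ are open in the $C^2$ topology, so the failure also persists in every $C^r$ topology with $r\ge2$. We do not claim openness in the $C^1$ topology.

### 2.3 Embedding at the Sharp Exponent

The positive result needs two further assumptions.

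**Assumption 2.** The activation is real analytic, and there are $c,s>0$ such that $-\log\sigma'(z)/|z|^s\to c$ as $|z|\to\infty$.

Both tanh and the logistic function satisfy Assumptions 1 and 2.

**Assumption 3.** The map $\phi$ has at most countably many periodic points. At each point $x$ of least period $p$, the eigenvalues of $d\phi^p(x)$ are distinct.

This is Takens' generic condition on periodic points, imposed at every period. The automorphisms constructed for Theorem 1 satisfy it.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and fix $b\in\mathbb R^n$. There is a residual set of $\omega\in C^2(M)$ for which the following statements hold for Lebesgue-almost every $(A,W)$.*

1. *If $\|A\|<\Lambda^{-1}$, then $f$ is injective, and hence a homeomorphism onto its image.*
2. *If $\|A\|<\Lambda^{-\gamma^*}$, then $f$ is a $C^1$ embedding.*

For $n=2m+1$, the critical exponent is $2m/(m+1)$. For $m=1$ it equals one, so under these assumptions the original conjecture holds on the circle.

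The theorems also determine the required network size. Among sizes $n\ge2m+1$, a margin $\|A\|<\Lambda^{-1-\alpha}$ guarantees generic embedding exactly when

$$n\ \ge\ m+\frac{m-1}{\alpha}.$$

### 2.4 Consequences for Prediction

Call $g:\mathbb R^n\to\mathbb R$ an *exact readout* if $g\circ f=\omega\circ\phi$.

**Theorem 3.** *Suppose Assumption 1 holds, $\|A\|<\Lambda^{-1}$, and the delay map $(\omega,\omega\circ\phi,\dots,\omega\circ\phi^{2m})$ is an immersion. If $f$ is an embedding, a $C^1$ exact readout exists. If $f$ is not an immersion, no Lipschitz exact readout exists.*

By Takens' theorem, the hypothesis on the delay map holds for generic $(\phi,\omega)$. For generic tanh networks and systems in the open set of Theorem 1, the state therefore determines the next observation, but not in a Lipschitz way.

## 3 Conclusion and Future Work

For generic tanh networks with $n\ge2m+1$, the conjectured bound gives injectivity, while a guarantee of smooth embedding requires the exponent $(n-1)/(n-m)$.

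Three questions remain. First, Theorem 2 may hold for activations that do not satisfy Assumption 2. Second, we do not know whether $C^1$-small changes of $\omega$ can remove the singular points in Theorem 1. Third, we have not estimated the probability of failure under the weight distributions used in practice.

## Appendix A: Additional Theoretical Results

### A.1 Regularity of the Echo State Map

Embed $M$ isometrically in a Euclidean space, and extend linear maps on $T_xM$ by zero on its orthogonal complement. Let $M_\infty$ be the set of nonperiodic points. For $0<\rho<1$, define

$$\operatorname{dist}_\rho(x,y)=\sup_{j\ge0}\rho^j\operatorname{dist}(\psi^jx,\psi^jy).$$

This metric induces the usual topology. Write $\partial_h$ for the derivative with respect to $\omega$ in the direction $h\in C^2(M)$.

**Lemma 1.** *Suppose Assumption 1 holds and $\|A\|\Lambda<1$.*

1. *Equation (1) has a unique continuous solution. It is $C^1$, satisfies (2), and depends continuously in $C^1$ on $(\phi,\omega,A,W)$.*
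2. *For unit vectors $\xi\in T_xM$,*
$$\partial_hf(x)=\sum_jv_j(x)h(x_j),\tag{3}$$
$$\partial_h[df(x)\xi]=\sum_jv_j(x)\,dh(x_j)\,d\psi^j(x)\xi+O(\|h\|_\infty).\tag{4}$$
*Both derivatives are bounded and linear in $h$, and continuous in $(x,\xi,\omega)$.*
3. *If $\|A\|\Lambda<\rho<1$, then $df$ is Lipschitz for $\operatorname{dist}_\rho$, uniformly for $\omega$ in bounded subsets of $C^2(M)$.*

### A.2 Random Observation Functions

Fix $\omega^\circ\in C^2(M)$. Choose $h_1,h_2,\dots$ with dense linear span in $C^2(M)$ and $\sum_i\|h_i\|_{C^2}<\infty$. Set

$$\omega_t=\omega^\circ+\sum_it_ih_i,$$

where the $t_i$ are independent and uniform on $[-1,1]$.

**Lemma 2.** *Let $Z$ be a metric space, homeomorphic to a Borel subset of a Euclidean space, with $\dim_HZ<K$. Let $G:Z\times C^2(M)\to\mathbb R^K$ be continuous, and Lipschitz in $z$ uniformly on bounded sets of $\omega$. Suppose $\partial_hG$ is bounded and linear in $h$, and continuous in $(z,\omega)$. Then, for almost every $t$, there is no $z$ at which $G(z,\omega_t)=0$ and $h\mapsto\partial_hG(z,\omega_t)$ is onto.*

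**Lemma 3.** *Suppose Assumptions 1 and 2 hold and $\|A\|\Lambda<1$. Suppose also that*

**(W1)** *$A$ is invertible, $A^{-1}W$ has no zero entry, and $|W_1|,\dots,|W_n|$ are distinct and nonzero.*

*Then, for almost every $t$, the vectors $v_0(x),v_1(x),\dots$ associated with $\omega_t$ span $\mathbb R^n$ at every $x\in M_\infty$.*

### A.3 Dimension of the Space of Histories

**Lemma 4.** *Suppose Assumption 3 holds. For $0<\rho<1$,*

$$\dim_H(M_\infty,\operatorname{dist}_\rho)\le1+(m-1)\max\Big\{1,\frac{\log\Lambda}{\log(1/\rho)}\Big\}.$$

## Appendix B: Preliminaries

**Fact 1** (Ruelle, 1979, Section 6). Let $\mu$ be an ergodic probability measure of a $C^2$ diffeomorphism of a compact manifold. If all Lyapunov exponents of $\mu$ are negative, then $\mu$ is carried by an attracting periodic orbit.

**Fact 2** (Blichfeldt, van der Corput). A convex body in $\mathbb R^m$ of volume $V$ that is symmetric about the origin contains at least $2^{-m}V$ integer points.

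**Fact 3** (standard properties of Hausdorff dimension). Lipschitz maps do not increase $\dim_H$. The dimension of a countable union is the supremum of the dimensions. For a separable metric space $X$, we have $\dim_H(X\times S^{m-1})\le\dim_HX+m-1$.

We also use that a projection of a Borel subset of a product of Polish spaces is measurable for the completion of every Borel probability measure.

## Appendix C: Proofs of Main Results

### C.1 Proof of Theorem 1

The network is a delay line of $m$ neurons feeding a cycle of $\ell=n-m$ neurons. We use $m$ continuous parameters of $(x,\xi)$ to make the first $m$ coordinates of $df(x)\xi$ vanish. We then choose the itinerary of $x$, one symbol at a time, to make the other $\ell$ coordinates vanish.

**Step 1. The system.** Let $q\ge3$ be an integer. Let $S$ be the $m\times m$ matrix with ones on the subdiagonal and zeros elsewhere, and put

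$$B=(I+qS)(I+qS)^\top.$$

This is a positive definite integer matrix of determinant one. It is tridiagonal with nonzero off-diagonal entries, so its eigenvalues $\lambda_1>\dots>\lambda_m$ are simple. Let $e_1,\dots,e_m$ be corresponding orthonormal eigenvectors.

The singular values of $I+qS$ are within one of those of $qS$. Hence $\lambda_1,\dots,\lambda_{m-1}\in[(q-1)^2,(q+1)^2]$, and

$$\lambda_{m-1}\ge\max\{4,\lambda_1/4\},\qquad\lambda_m\le1/4.$$

Our base system is $\psi=B$, for which $\Lambda=\lambda_1$.

Write $x=x^u+x^s$ with $x^s$ parallel to $e_m$ and $x^u\perp e_m$. Define the alphabet

$$\mathcal K=\{k\in\mathbb Z^m:\ |B^{-1}k^u|\le\tfrac1{12},\ |k^s|\le\tfrac1{12}\}.$$

By Fact 2, $|\mathcal K|\ge c_m\lambda_1^{m-1}$, where $c_m>0$ depends only on $m$. For $k\in\mathcal K$, let

$$R_k=\{x\in\mathbb R^m:\ |x|\le\tfrac13,\ |Bx-k|\le\tfrac13\}.$$

These sets are compact, convex and pairwise disjoint. They lie in a ball that injects into the torus.

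Reserve $m$ distinct symbols $k^0,\dots,k^{m-1}$, and call the remaining $N=|\mathcal K|-m$ symbols *free*. Assign to the free symbols the values $\nu(k)=-1+(2i-1)/N$, $i=1,\dots,N$. Every point of $[-1,1]$ is within $1/N$ of one of these values.

**Step 2. The network.** Let $W_0=(1,0,\dots,0)^\top$. For $0<a'\le a$, let $A_0$ have the nonzero entries

$$(A_0)_{i+1,i}=a\quad(1\le i<n,\ i\ne m),\qquad(A_0)_{m+1,m}=a',\qquad(A_0)_{m+1,n}=a.$$

Then $\|A_0\|=(a^2+a'^2)^{1/2}$. Let $D_*$ correspond to $A_0$, and put

$$\beta=(a\lambda_1)^\ell\prod_{i>m}(D_*)_{ii}.$$

We choose the parameters so that

$$\|A_0\|<\lambda_1^{-\gamma},\qquad N\beta>1,\qquad\beta^{-1/\ell}<\lambda_{m-1}.\tag{5}$$

Take $a=a'=\lambda_1^{-\gamma}/2$. The preactivations are bounded by $\sqrt n+|b|$, so the diagonal entries of $D_*$ have a positive lower bound independent of $q$. Thus $\beta\ge c\lambda_1^{-(\gamma-1)\ell}$ with $c>0$ independent of $q$. The hypothesis $\gamma<\gamma^*$ gives $(\gamma-1)\ell<m-1$ and $\gamma-1<1$. Therefore (5) holds for large $q$.

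If $\sigma=\tanh$, $b=0$ and $\gamma=1$, then $D_*=I$. In this case we instead fix any $q$ with $N\ge2$. For each $n$, condition (5) holds with $a\lambda_1<1$ close enough to one and $a'$ small. This will give the last assertion of the theorem.

Define a diagonal matrix $\Delta$ by

$$\Delta_{11}=(D_*)_{11},\qquad\Delta_{i+1,i+1}=\lambda_1(D_*)_{i+1,i+1}(A_0)_{i+1,i}\Delta_{ii}.$$

Then $\Delta^{-1}D_*W_0=W_0$. The matrix $T=\lambda_1\Delta^{-1}D_*A_0\Delta$ acts on coordinates by

$$(Ty)^1=0,\qquad(Ty)^{m+1}=y^m+\beta y^n,\qquad(Ty)^i=y^{i-1}\ \text{ otherwise}.\tag{6}$$

**Step 3. The observation function.** Let $\tau>0$ be small. We write tangent vectors as $\xi=e_1+\tau\zeta$ with $\zeta\perp e_1$. Choose a smooth function $\omega_0$ on the torus that is given near each $R_k$ by the following table. The last column defines functions $c_k$.

| Symbol $k$ | $\omega_0(x)$ | $c_k(x,\zeta)$ |
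|---|---|---|
| $k^0$ | $\langle x,e_1\rangle\langle x,e_m\rangle$ | $\langle x,e_m\rangle$ |
| $k^j$, $1\le j<m$ | $\tau^{-1}\langle x,e_{j+1}\rangle$ | $\langle\zeta,e_{j+1}\rangle$ |
| free | $\nu(k)\langle x,e_1\rangle$ | $\nu(k)$ |

On $R_k$ we have $d\omega_0(x)\xi=c_k(x,\zeta)$, except for an additional term $\tau\langle x,e_1\rangle\langle\zeta,e_m\rangle$ when $k=k^0$.

Consider $(\psi,\omega,A,W)$ near $(B,\varepsilon\omega_0,A_0,W_0)$, and let $\tilde\psi$ be the lift of $\psi$ near $B$. For $x\in R_k$, $|\zeta|\le1$ and $|y|_\infty\le2$, put $\theta=\langle d\psi(x)\xi,e_1\rangle$. Define $\mathcal E_k(x,\zeta,y)=(\mathcal E^x,\mathcal E^\zeta,\mathcal E^y)$ by

$$\begin{aligned}
\mathcal E^x&=\tilde\psi(x)-Bx,\\
\mathcal E^\zeta&=\tau^{-1}\big(\theta^{-1}d\psi(x)\xi-e_1\big)-\lambda_1^{-1}B\zeta,\\
\mathcal E^y&=\Delta^{-1}D(x)\big[\theta A\Delta y+\varepsilon^{-1}W\,d\omega(x)\xi\big]-Ty-c_k(x,\zeta)W_0.
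\end{aligned}$$

By Lemma 1 and Assumption 1, $D\to D_*$ in $C^1$ as $(\psi,\omega,A,W)\to(B,0,A_0,W_0)$. Given $\eta>0$, choose first $\tau$, then $\varepsilon$, and then a product neighborhood of $(B,\varepsilon\omega_0,A_0,W_0)$ in the $C^2$ and Euclidean topologies. If these are small enough, every $\mathcal E_k$ has supremum norm and Lipschitz constant at most $\eta$. By (5), we may also require $\|A\|<\Lambda^{-\gamma}$ on the neighborhood.

Extend $\mathcal E_k$ to all arguments by composing it with the nearest-point projection onto its convex domain. Both bounds are preserved. Below, constants $C$ and implied constants depend only on the data of Steps 1 and 2.

**Step 4. A linear boundary value problem.** An *itinerary* is a sequence $\mathbf k=(k_j)_{j\ge0}$ with $k_j=k^j$ for $j<m$ and $k_j$ free for $j\ge m$. For unknowns $z_j=(x_j,\zeta_j,y_j)$ and a given forcing sequence $E$, consider

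$$\begin{aligned}
x_{j+1}&=Bx_j-k_j+E^x_j,\\
\zeta_{j+1}&=\lambda_1^{-1}B\zeta_j+E^\zeta_j,\\
y_j&=Ty_{j+1}+c_{k_j}(x_j,\zeta_j)W_0+E^y_j,\qquad y_0=0.
\end{aligned}\tag{7}$$

Fix $\kappa$ with $1<\beta^{-1/\ell}<\kappa<\lambda_{m-1}$, and use the norm $\|z\|_\kappa=\sup_j\kappa^{-j}|z_j|$. If $\|E\|_\kappa<\infty$, then (7) has a unique solution of finite norm, obtained as follows.

- Since $\kappa<\lambda_{m-1}$, necessarily $x_j^u=\sum_{i\ge0}B^{-i-1}(k_{j+i}-E^x_{j+i})^u$.
- The sequences $x_j^s$ and $\zeta_j$ follow from their initial values by contracting recursions.
- By (6), for $i\le m$ the coordinate $y_j^i$ equals $c_{k_{j+i-1}}(x_{j+i-1},\zeta_{j+i-1})$ plus $i$ forcing terms. The conditions $y_0^1=\dots=y_0^m=0$ thus prescribe $\langle x_0,e_m\rangle$ and $\langle\zeta_j,e_{j+1}\rangle$ for $1\le j<m$. Since $B$ is invertible and diagonal in the basis $(e_i)$, these values determine $x_0^s$ and $\zeta_0$.
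- The last $\ell$ coordinates of $y_j$ follow from $y_0=0$ by solving for $y_{j+1}$. The matrix of this recursion has $\ell$-th power $\beta^{-1}I$, so its growth rate is less than $\kappa$.

The solution has the form $z=z^0(\mathbf k)+\mathcal LE$, where $\mathcal L$ is linear, bounded for $\|\cdot\|_\kappa$, and independent of $\mathbf k$. The $x$ and $\zeta$ components of $\mathcal LE$ are also bounded uniformly in $j$ by $C\sup_j|E_j|$.

For the unforced solution $z^0(\mathbf k)$, we have $x_0^s=0$ and $\zeta_j=0$. Summing geometric series gives $|x_j^u|,|x_j^s|\le1/9$.

Write $Y_j=y_j^{m+1}$. If $\sup_j|E_j|\le\eta$, then (6) and (7) give

$$Y_j=O(\eta)\quad(j<\ell),\qquad\beta Y_{j+\ell}=Y_j-\nu(k_{j+m})+O(\eta)\quad(j\ge0).\tag{8}$$

For $z^0(\mathbf k)$ these relations hold without error. Its coordinate $Y_j$ therefore depends only on symbols with index less than $j+m$.

**Step 5. The nonlinear problem.** Now set $E_j=\mathcal E_{k_j}(x_j,\zeta_j,y_{j+1})$. This sequence is a $C\eta$-Lipschitz function of $z$ for $\|\cdot\|_\kappa$. For small $\eta$, the contraction principle gives a unique solution $z(\mathbf k)$ of (7). Denote its forcing by $E(\mathbf k)$. Since $|E_j(\mathbf k)|\le\eta$, relation (8) applies.

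Suppose $\mathbf k$ and $\mathbf k'$ agree at all indices less than $K$. The free symbols enter the linear problem as bounded forcing terms, so

$$\|z(\mathbf k)-z(\mathbf k')\|_\kappa\le C\kappa^{-K}+C\|E(\mathbf k)-E(\mathbf k')\|_\kappa.$$

Using the Lipschitz bound on $\mathcal E_k$ for $j<K$ and the supremum bound for $j\ge K$, we also have

$$\|E(\mathbf k)-E(\mathbf k')\|_\kappa\le C\eta\|z(\mathbf k)-z(\mathbf k')\|_\kappa+2\eta\kappa^{-K}.$$

Together these imply $\|E(\mathbf k)-E(\mathbf k')\|_\kappa\le C\eta\kappa^{-K}$. Take $K=j+m$. The unforced values of $Y_j$ then coincide, and we obtain

$$|Y_j(\mathbf k)-Y_j(\mathbf k')|\le C\eta.\tag{9}$$

**Step 6. Choosing the itinerary.** We maintain the following property at stage $j$: the symbols with index less than $j+m$ are fixed, and every continuation satisfies $|Y_i|\le1$ for all $i<j+\ell$. By (8), this holds at stage zero.

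At stage $j$, inequality (9) shows that $Y_j$ varies by at most $C\eta$ over all continuations. Choose the free symbol $k_{j+m}$ so that $|Y_j-\nu(k_{j+m})|\le1/N+C\eta$ for all of them. Then (8) gives

$$|Y_{j+\ell}|\le\frac{1/N+C\eta}{\beta}\le1,$$

provided $\eta$ is small, because $N\beta>1$. This completes the induction and defines an itinerary with $|Y_j|\le1$ for all $j$.

**Step 7. A singular point.** For this itinerary, (6) and (7) give $|y_j|_\infty\le1+O(\eta)$. Step 4 gives $|\zeta_j|=O(\eta)$ and $|x_j|\le2/9+O(\eta)$. Since $Bx_j-k_j=x_{j+1}-E_j^x$, we have $x_j\in R_{k_j}$. Thus each $\mathcal E_{k_j}$ is evaluated inside its original domain.

Put $\xi_j=e_1+\tau\zeta_j$, $\theta_j=\langle d\psi(x_j)\xi_j,e_1\rangle$ and $p_j=\varepsilon\Delta y_j$. On the torus, (7) now reads

$$x_{j+1}=\psi x_j,\qquad d\psi(x_j)\xi_j=\theta_j\xi_{j+1},\qquad p_j=D(x_j)\big[\theta_jAp_{j+1}+W\,d\omega(x_j)\xi_j\big].$$

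By (1), the sequence $df(x_j)\xi_j$ satisfies the same recursion as $p_j$. Both sequences are bounded, and

$$|\theta_0\cdots\theta_{j-1}|=|\langle d\psi^j(x_0)\xi_0,e_1\rangle|\le\Lambda^j|\xi_0|.$$

Hence $|df(x_0)\xi_0-p_0|$ is at most a constant times $(\|A\|\Lambda)^j$ for every $j$. Since $p_0=0$, we conclude that $df(x_0)\xi_0=0$ with $\xi_0\ne0$.

The argument applies throughout the neighborhood chosen in Step 3. Inversion is continuous on $\mathrm{Diff}^2(M)$, so this gives the required open sets. ∎

### C.2 Proof of Theorem 2

**Step 1. Generic weights.** Besides (W1), we require:

**(W2)** For every $p\ge1$, the matrix $(D_*A)^p$ has $n$ distinct eigenvalues. The vectors $(D_*A)^iD_*W$, $0\le i<n$, are linearly independent.

By the implicit function theorem, $D_*$ is analytic in $A$ on $\{\|A\|<1\}$. Conditions (W1) and (W2) therefore ask that countably many analytic functions be nonzero on the connected set $\{\|A\|<1\}\times\mathbb R^n$. They hold for $A=\operatorname{diag}(\delta,\delta^2,\dots,\delta^n)$ with small $\delta>0$ and $W=(1,\dots,n)^\top$. Hence they hold almost everywhere.

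Fix such weights with $\|A\|\Lambda<1$, and take $\omega=\omega_t$. Discard the null set of $t$ excluded by Lemma 3.

**Step 2. Pairs containing a nonperiodic point.** Apply Lemma 2 to $G=f(x)-f(y)$ on the set of distinct pairs that are not both periodic. This set has dimension at most $2m<n$, so it suffices to prove that $h\mapsto\partial_hG$ is onto.

Suppose a row vector $\pi$ annihilates the range. By (3), the finite signed measure

$$\sum_j\pi v_j(x)\,\delta_{\psi^jx}-\sum_j\pi v_j(y)\,\delta_{\psi^jy}$$

annihilates $C^2(M)$, so it is zero. There are two cases.

- If the orbits are different, assume $x$ is nonperiodic. The mass at $\psi^jx$ gives $\pi v_j(x)=0$ for all $j$. Lemma 3 yields $\pi=0$.
- If the orbits coincide, assume $y=\psi^kx$ with $k\ge1$. Since $v_{k+j}(x)=Q_k(x)v_j(y)$, the mass at $\psi^jy$ gives $\pi(Q_k(x)-I)v_j(y)=0$ for all $j$. Lemma 3 yields $\pi(Q_k(x)-I)=0$. As $\|Q_k(x)\|<1$, again $\pi=0$.

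**Step 3. Pairs of periodic points.** Let $x\ne y$ be periodic, and let $x$ have least period $p$. In (3), the total coefficient of $h(x)$ in $\partial_hf(x)$ is

$$w=(I-Q_p(x))^{-1}D(x)W\ne0.$$

Its coefficient in $\partial_hf(y)$ is zero if the orbits differ. Otherwise it is $Q_k(y)w$, where $k\ge1$ is least with $\psi^ky=x$. In both cases this vector is shorter than $w$.

Thus, for every $\omega$, some coordinate of $f(x)-f(y)$ has a nonzero derivative with respect to $\omega$. Apply Lemma 2 to each coordinate, with $Z$ a single point and $K=1$. This gives $f(x)\ne f(y)$ almost surely. There are countably many periodic pairs, so $f$ is injective for almost every $t$.

**Step 4. Immersion at nonperiodic points.** Assume now $\|A\|<\Lambda^{-\gamma^*}$, and choose $\rho$ with

$$\|A\|\Lambda<\rho<\Lambda^{-(m-1)/(n-m)}.$$

Both $m-1$ and $(m-1)\log\Lambda/\log(1/\rho)$ are less than $n-m$. Let $Z$ be the unit tangent bundle over $M_\infty$, with metric $\operatorname{dist}_\rho(x,x')+|\xi-\xi'|$. Local trivializations, Lemma 4 and Fact 3 give

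$$\dim_HZ<1+(n-m)+(m-1)=n.$$

By Lemma 1, the function $G=df(x)\xi$ satisfies the regularity hypotheses of Lemma 2. It remains to prove that $h\mapsto\partial_hG$ is onto.

Fix $j$. In coordinates centered at $x_j$, take $h_r(y)=r\chi(y/r)$, where $\chi$ is smooth, compactly supported, and satisfies $d\chi(0)\,d\psi^j(x)\xi=1$. As $r\to0$, the functions $h_r$ tend uniformly to zero and their derivatives stay bounded. For each $i\ne j$, eventually $dh_r(x_i)=0$.

Dominated convergence in (4) gives $\partial_{h_r}G\to v_j(x)$. The range of the derivative is a linear subspace of $\mathbb R^n$, so it contains every $v_j(x)$. By Lemma 3 it is all of $\mathbb R^n$. Thus, almost surely, $df$ is injective at every point of $M_\infty$.

**Step 5. Immersion at periodic points.** Let $x$ have least period $p$, and put $P=d\psi^p(x)$. The values of $f$ on the orbit depend analytically on those of $\omega$, by the implicit function theorem. The matrix $J=df(x)$ is the unique solution of

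$$J-Q_p(x)JP=\sum_{j<p}v_j(x)\,d\omega(x_j)\,d\psi^j(x).$$

Hence $J$ is analytic in the finite vector $(\omega(x_j),d\omega(x_j))_{j<p}$. For $\omega_t$, this vector has an absolutely continuous law, because the $h_i$ have dense span. It suffices to find one value of the vector at which $J$ has rank $m$.

Set all values $\omega(x_j)$ and all covectors $d\omega(x_j)$ to zero, except for $d\omega(x_0)=c$. Choose $c$ to be nonzero on each of the $m$ complex eigenlines of $P$. Then

$$J=\sum_{k\ge0}(D_*A)^{kp}D_*W\,cP^k.$$

Suppose $J\xi=0$. By (W2), no left eigenvector of $D_*A$ annihilates $D_*W$. Multiplying by these eigenvectors shows that $c(I-zP)^{-1}\xi$ vanishes at all $n$ eigenvalues $z$ of $(D_*A)^p$.

This rational function has a numerator of degree at most $m-1$, so it vanishes identically. Thus $cP^k\xi=0$ for all $k$. The complex vectors with this property form a $P$-invariant subspace containing no eigenvector. Hence $\xi=0$.

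Taking a countable union over periodic points, we conclude that $f$ is almost surely an injective immersion when $\|A\|<\Lambda^{-\gamma^*}$. Since $M$ is compact, it is an embedding.

**Step 6. The residual set.** For $i\ge1$, let $O_i$ be the set of $(\omega,A,W)$ with $\|A\|<\Lambda^{-1}$ for which $f$ separates all pairs at distance at least $1/i$. Let $O_0$ be the set with $\|A\|<\Lambda^{-\gamma^*}$ for which $f$ is an immersion. These sets are open by Lemma 1.

Let $\mu_i$ be a probability measure equivalent to Lebesgue measure on the corresponding region of weights. By Fatou's lemma, the function

$$\omega\mapsto\mu_i\{(A,W):(\omega,A,W)\in O_i\}$$

is lower semicontinuous. The set $\mathcal G$ on which all these functions equal one is therefore a $G_\delta$.

By Steps 1–5 and Fubini's theorem, $\omega_t\in\mathcal G$ for almost every $t$. The center $\omega^\circ$ is arbitrary, and $\sum_i\|h_i\|_{C^2}$ can be made arbitrarily small. Hence $\mathcal G$ is dense. ∎

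### C.3 Proof of Theorem 3

If $f$ is an embedding, then $\omega\circ\phi\circ f^{-1}$ is a $C^1$ function on a compact $C^1$ submanifold. A partition of unity extends it to $\mathbb R^n$.

Suppose instead that $g$ is a Lipschitz exact readout and that $df(x)\xi=0$. Equation (1) gives

$$f\circ\phi=\sigma\big(Af+W\,g\circ f+b\big).$$

By induction, every $\omega\circ\phi^k$ with $k\ge1$ is a Lipschitz function of $f$. Its derivative at $x$ therefore annihilates $\xi$. Thus $d\phi(x)\xi$ lies in the kernel of the derivative of the delay map at $\phi x$, which forces $\xi=0$. ∎

## Appendix D: Proofs of Additional Results

### D.1 Proof of Lemma 1

The right side of (1) defines a contraction of $C(M,\mathbb R^n)$. Its iterates $f_k$, starting from zero, are $C^1$. The derivative $df_k$ consists of the first $k$ terms of (2), with each $D(x_i)$ replaced by a matrix of norm at most one that converges to it uniformly as $k\to\infty$. The $j$-th term is $O((\|A\|\Lambda)^j)$, locally uniformly in the parameters. Dominated convergence proves part 1.

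The implicit function theorem in $C(M,\mathbb R^n)$ gives

$$\partial_hf(x)=D(x)\big[A\,\partial_hf(\psi x)+Wh(x)\big].$$

Iterating proves (3). It follows that $\partial_hD=O(\|h\|_\infty)$ and $\partial_hv_j=O((j+1)\|A\|^j\|h\|_\infty)$. We may therefore differentiate (2) term by term. This proves (4) and the continuity claim.

Finally, $D$, $d\omega$ and $d\psi$ are Lipschitz on $M$, uniformly on bounded sets of $\omega$. Changing one factor at a time in (2) gives

$$\|df(x)-df(y)\|\le C\sum_j(\|A\|\Lambda)^j\sum_{i\le j}\operatorname{dist}(\psi^ix,\psi^iy)\le C'\operatorname{dist}_\rho(x,y).$$

∎

### D.2 Proof of Lemma 2

Suppose $G(z_0,\omega_{t^0})=0$ and the derivative there is onto. Since the $h_i$ have dense span, there is a set $I$ of $K$ indices for which $J=\partial G/\partial t_I$ is invertible at this point. Choose a neighborhood $U\times V$, with $V$ a product of intervals, on which

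$$\|\partial G/\partial t_I-J\|\le\frac1{2\|J^{-1}\|}.$$

Let $(z,t)$ and $(z',t')$ be zeros in this neighborhood, with $t$ and $t'$ equal outside $I$. Then

$$|t_I-t'_I|\le C|G(z,\omega_t)-G(z,\omega_{t'})|=C|G(z',\omega_{t'})-G(z,\omega_{t'})|\le C'\operatorname{dist}_Z(z,z').$$

For fixed coordinates outside $I$, the possible values of $t_I$ thus form a Lipschitz image of a subset of $Z$. This is a null subset of $\mathbb R^K$.

The set of $t\in V$ that admit a zero in $U$ is a projection of a Borel set, so it is measurable. By Fubini's theorem it is null. Countably many such neighborhoods cover all zeros at which the derivative is onto. ∎

### D.3 Proof of Lemma 3

**Step 1. Equations for singular inputs.** Suppose a nonzero row vector $\pi$ annihilates every $v_j(x)$. Put

$$u_j=\omega(x_j),\qquad r_j=f(x_j),\qquad p_j=\pi Q_j(x)D(x_j).$$

Each $p_j$ is nonzero, and $p_jW=0$. These quantities satisfy

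$$r_j=\sigma(Ar_{j+1}+Wu_j+b),\qquad p_{j-1}=p_j\big[\operatorname{diag}\sigma'(Ar_{j+1}+Wu_j+b)\big]^{-1}A^{-1}.$$

Fix $K=2n+m+1$. Regard $w=(r_{K+1},p_K)\in\mathbb R^n\times(\mathbb R^n\setminus\{0\})$ and $u_1,\dots,u_K$ as free variables, and run these recursions downward. The condition $p_{j-1}W=0$ becomes

$$H_j:=\sum_{i=1}^n\frac{p_{j,i}\,(A^{-1}W)_i}{\sigma'\big((Ar_{j+1}+b)_i+W_iu_j\big)}=0,\qquad1\le j\le K.\tag{10}$$

The function $H_j$ is analytic in $(w,u_j,\dots,u_K)$. The vectors $p_j$ and $r_{j+1}$ do not depend on $u_j$.

By (W1), some numerator in (10) is nonzero. By Assumption 2, each nonzero term has absolute value $\exp((c+o(1))|W_iu_j|^s)$ as $u_j\to\infty$. The term with the largest $|W_i|$ dominates. Thus $H_j$ never vanishes identically as a function of $u_j$.

**Step 2. Dimension of the solution set.** At a solution of (10), let $\nu_j\ge1$ be the order of vanishing of $H_j$ in $u_j$. The system

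$$\partial_{u_j}^{\nu_j-1}H_j=0,\qquad1\le j\le K,$$

has a triangular Jacobian in $(u_1,\dots,u_K)$ with nonzero diagonal at that solution. Locally it determines $u$ as an analytic function of $w$.

There are countably many choices of $(\nu_j)$, and each needs only countably many neighborhoods. So all solutions $u$ lie in the images of countably many Lipschitz maps $\Gamma$ from closed balls of $\mathbb R^{2n}$ to $\mathbb R^K$. These maps do not depend on $\omega$.

**Step 3. Avoiding the solution set.** For each $\Gamma$, apply Lemma 2 to

$$G(x,w,\omega)=(\omega(x_1),\dots,\omega(x_K))-\Gamma(w),\qquad x\in M_\infty.$$

The points $x_1,\dots,x_K$ are distinct, so the derivative in $\omega$ is onto. The pairs $(x,w)$ form a set of dimension at most $m+2n<K$. Almost surely none of these functions has a zero, which proves the lemma. ∎

### D.4 Proof of Lemma 4

Let $\bar\Lambda=\max\{\Lambda,1/\rho\}$, and let $\chi_L(x)$ be the positive part of the logarithm of the smallest singular value of $d\psi^L(x)$. Fix $\varepsilon>0$, and define

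$$X_{L,k}=\Big\{x:\sum_{i<k}\chi_L(\psi^{iL}x)\le2\varepsilon Lk\Big\},\qquad X_L=\limsup_{k\to\infty}X_{L,k}.$$

**Step 1. One direction does not expand.** Let $x\in M_\infty$, and let $\mu$ be a weak limit point of the measures $K^{-1}\sum_{j<K}\delta_{\psi^jx}$. This measure is invariant.

Each attracting periodic orbit of $\phi$ has an open neighborhood $U$ with $\phi(U)\subset U$ and $x\notin U$. No point $\psi^jx$ lies in $U$, so $\mu(U)=0$. There are at most countably many such orbits. Fact 1 and the ergodic decomposition therefore show that the top Lyapunov exponent of $\phi$ is nonnegative $\mu$-almost everywhere.

The smallest singular value of $d\psi^L(y)$ is $\|d\phi^L(\psi^Ly)\|^{-1}$. Invariance and bounded convergence give

$$\frac1L\int\chi_L\,d\mu=\int\max\Big\{0,-\frac1L\log\|d\phi^L\|\Big\}\,d\mu\longrightarrow0.$$

Choose $L\ge1/\varepsilon$ with $\int\chi_L\,d\mu<\varepsilon L$. Since $\chi_L$ is continuous, $\sum_{j<K}\chi_L(\psi^jx)<\varepsilon LK$ for infinitely many $K$.

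Put $k=\lfloor K/L\rfloor$, and split this sum by residues modulo $L$. For $K\ge L$, some residue $r<L$ satisfies $\psi^rx\in X_{L,k}$. One residue occurs infinitely often. Consequently

$$M_\infty\subset\bigcup_{L\ge1/\varepsilon}\ \bigcup_{r<L}\phi^r(X_L).\tag{11}$$

**Step 2. Covering $X_{L,k}$.** We use the ellipsoid covering argument of Douady and Oesterlé (1980). Fix $L$ and a small $\delta>0$ depending on $L$. For $0\le i\le k$, put $\delta_i=\delta\rho^{(k-i)L}$, and choose a maximal $\delta_i$-separated set $N_i\subset M$.

Assign to each $x$ a list $(p_0,\dots,p_k)$ with $p_i\in N_i$ and $\operatorname{dist}(p_i,\psi^{iL}x)\le\delta_i$. The points sharing a list form a set of $\operatorname{dist}_\rho$-diameter at most $C_L\rho^{kL}$.

Let $s_1\ge\dots\ge s_m$ be the singular values of $d\psi^L(p_i)$. For small $\delta$, the image $\psi^L(B(p_i,\delta_i))$ lies, in normal coordinates, within $\delta_{i+1}$ of an ellipsoid with semiaxes $s_l\delta_i$. A volume comparison bounds the number of possible successors $p_{i+1}$ of $p_i$ by

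$$C_m'\prod_{l=1}^m(1+\rho^Ls_l)\le C_m(\rho\bar\Lambda)^{(m-1)L}e^{\chi_L(p_i)},$$

where $C_m\ge1$ depends only on $m$. Summing successively over $p_k,\dots,p_0$ gives

$$\sum_{\text{lists}}\exp\Big(-\sum_{i<k}\chi_L(p_i)\Big)\le|N_0|\,\big(C_m(\rho\bar\Lambda)^{(m-1)L}\big)^k.$$

We have $|N_0|\le C_L\rho^{-mkL}$. For small $\delta$, uniform continuity of $\chi_L$ shows that the list of any $x\in X_{L,k}$ satisfies $\sum_{i<k}\chi_L(p_i)\le2\varepsilon Lk+k$. Hence $X_{L,k}$ is covered by at most

$$C_L(eC_m)^k\big(e^{2\varepsilon}\rho^{-1}\bar\Lambda^{m-1}\big)^{kL}$$

sets of $\operatorname{dist}_\rho$-diameter at most $C_L\rho^{kL}$.

**Step 3. The dimension bound.** For every $k_0$, the covers with $k\ge k_0$ together cover $X_L$. Summing powers of their diameters gives, for $L\ge1/\varepsilon$,

$$\dim_H(X_L,\operatorname{dist}_\rho)\le1+\frac{(m-1)\log\bar\Lambda+2\varepsilon+\varepsilon\log(eC_m)}{\log(1/\rho)}.$$

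The map $\phi$ is Lipschitz for $\operatorname{dist}_\rho$, because

$$\operatorname{dist}_\rho(\phi x,\phi y)=\max\{\operatorname{dist}(\phi x,\phi y),\ \rho\operatorname{dist}_\rho(x,y)\}.$$

By (11) and Fact 3, the same dimension bound holds for $M_\infty$. Letting $\varepsilon\to0$ completes the proof. ∎
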